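\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,algorithm,listings}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Nq}{N_{\mathrm{quo}}}
\newcommand{\Nr}{N_{\mathrm{rem}}}
\title{Integer division using floating-point arithmetic and no right shifts: tight bounds on the number of conversions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A processor without an integer divider can pass the work to its floating-point unit.
Monniaux and Pain divide 64-bit integers in this way, sending data derived from the dividend to that unit and back twice.
We ask how many such conversions are needed by straight-line code that may use any amount of floating-point arithmetic and of modular and bitwise integer arithmetic, but no right shift, high multiplication or reinterpretation of bits.

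For each divisor, we find the exact number of distinct outcomes that the comparisons and conversions must have.
It follows that two conversions in each direction are optimal for the 64-bit quotient in double precision, unless seven or more comparisons are used.
The remainder, and the quotient by an odd divisor, need only half as much information in the worst case.
For these we give an algorithm with a single round trip through precision~$p$ that is correct for up to $2p-8$ bits, and we show that no program with as few conversions and comparisons reaches $2p+10$ bits.
\end{abstract}

\section{Introduction}
Some processors, such as the Kalray KV3, have a pipelined floating-point unit and no full integer divider.
Monniaux and Pain~\cite{MP} gave branch-free division algorithms for this setting and verified them in Coq.
Their 32-bit algorithm converts the dividend to double precision, multiplies it by an approximate reciprocal, converts the product back and adjusts it.
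Their 64-bit algorithm makes this round trip twice, since a 53-bit significand cannot hold a 64-bit quotient.

The width of the significand explains why one approximation of the quotient is not enough.
It does not exclude other ways of sharing the work between the two units.
The integer unit could, for instance, do much more arithmetic, and ask the floating-point unit for something shorter than a quotient.
We determine how much can be gained in this way.

Apart from comparisons, the integer instructions of~\cite{MP} never carry information from high bit positions to low ones.
We allow \emph{every} operation with this property and \emph{every} floating-point operation, free of charge.
We count the comparisons and conversions that depend on the dividend.
For $n$-bit operands and precision $p<n$, the results are as follows.
\begin{itemize}
\item Let $d$ be the odd part of the divisor $b$.
For the quotient by an even $b$, the comparisons and conversions must have $\lceil 2^n/b\rceil$ distinct outcomes, as many as there are quotients.
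For the remainder, and for the quotient by an odd $b$, they must have $\min(d,\lceil 2^n/b\rceil)$ outcomes, which is at most $2^{\lceil n/2\rceil}$.
Both numbers are exact (Theorem~\ref{th:traces}).
\item Among programs with at most six comparisons, the 64-bit quotient algorithm of~\cite{MP} has the fewest conversions, in each direction (Section~\ref{sec:cost}).
\item One conversion in each direction suffices for the 64-bit remainder, and for the 64-bit quotient by an odd divisor.
The algorithm extends to $2p-8$ bits with a variable divisor (Theorem~\ref{th:variable}), and to $2p$ bits with constants precomputed from the divisor (Theorem~\ref{th:fixed}).
\item With one comparison, unrestricted free operations and a wide enough exponent range, the worst divisor requires $(1+o(1))\,n/(p+\log_2 n)+O(1)$ conversions in each direction for the quotient, and half as many for the remainder (Theorem~\ref{th:asymptotic}).
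\end{itemize}

The restriction on the instruction set is necessary: given a high multiplication and right shifts, one can divide by any fixed $b$ without floating-point arithmetic~\cite{GM}.
Our results concern operation counts, and we make no claim about running times.%
\footnote{The proofs are on paper only. The code has been neither executed nor checked in a proof assistant.}

\section{Division Algorithms}
A \emph{word} is an integer modulo $2^n$, identified with its representative in $[0,2^n)$.
The dividend $a$ and the divisor $b\neq0$ are words. We write
\[
q=\lfloor a/b\rfloor,\qquad r=a-bq,\qquad Q=\lceil 2^n/b\rceil,\qquad b=gd,
\]
with $g$ a power of two and $d$ odd.
Thus $q$ takes exactly $Q$ values as $a$ varies.

A \emph{float} is a binary floating-point number of precision $p$, where $5\le p<n$, and we put $u=2^{-p}$.
Our algorithms round to nearest, with any tie-breaking rule.
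We assume that the exponent range is wide enough to avoid overflow and underflow.%
\footnote{Normal numbers from $2^{-n-p}$ to $2^{n+p}$ are enough, so the assumption holds for all the IEEE-754 examples below.}

\subsection{Programs and Their Cost}\label{sec:model}
A function from words to a word is \emph{right-to-left} if, for every $m\le n$, its value modulo $2^m$ depends only on its arguments modulo $2^m$.
Addition, subtraction, multiplication modulo $2^n$, bitwise operations and left shifts by constants are right-to-left.

A \emph{program} is a straight-line sequence of instructions on words, floats and Booleans. It may use constants and the following instructions:
\begin{itemize}
\item any right-to-left function of words, any function from floats to a float, and any logical combination of Booleans;
\item conditional moves between two words or two floats;
\item \emph{comparisons}, which may evaluate any predicate of words and floats;
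\item \emph{inbound conversions}, which read a word as a signed or unsigned integer and round it to a neighboring float by a fixed rule;
\item \emph{outbound conversions}, which round a float to a neighboring integer by a fixed rule and reduce it modulo $2^n$.%
\footnote{On an argument that is out of range or not finite, the conversion may instead return one of $0$, $2^{n-1}-1$, $2^{n-1}$, $2^n-1$, as a function of that argument. This covers saturation and the usual error values.}
\end{itemize}
The algorithms of~\cite{MP} are programs in this sense.

When counting instructions, we fix $b$ and treat everything that depends only on $b$ as a constant.
This corresponds to hoisting the divisor's computations out of a loop, and it can only strengthen the lower bounds.
The cost of division will be governed by the numbers
\[
\Nr(b)=\min(d,Q),\qquad
\Nq(b)=\begin{cases}\min(d,Q)&\text{if $b$ is odd,}\\ Q&\text{if $b$ is even.}\end{cases}
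\]
We write $N(b)$ for the one that corresponds to the result being computed.

\subsection{Variable Divisor}
If $b$ is big, the quotient is short, and one floating-point estimate determines it to within one unit.

If $b$ is small, we do not estimate the quotient.
We subtract multiples of $b$ from $a$ so as to clear $n-p$ \emph{low} bits, as in Montgomery reduction~\cite{Mont}.
This is done from right to left, so it requires no conversion.
The resulting word has at most $p$ significant bits, and thus reaches the floating-point unit without error.
That unit reduces it modulo $b$, and what comes back is short because $b$ is small.
The bits of $a$ below position $\log_2 g$ are set aside and restored at the end.

Algorithm~\ref{alg:mod} merges the two cases so that they share their conversions.
Here \lstinline|fma| is the fused multiply-add, and \lstinline|rint| rounds a float to a nearest integer-valued float without leaving the floating-point unit.

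\begin{algorithm}
\caption{64-bit unsigned remainder with one round trip}\label{alg:mod}
\begin{lstlisting}
uint64_t mod64(uint64_t a, uint64_t b) {
  // depends on b only
  bool small = b < (1ULL << 32);
  uint64_t g = b & -b;
  double bd = (double) b;
  double y = 1.0 / bd;
  // clear 11 bits by subtracting multiples of b
  uint64_t z = a & -g;
  for (int i = 0; i < 11; i++) // unrolled
    z -= (b << i) & -(z & (g << i));
  z = z > a ? z + (b << 11) : z;
  // the round trip
  double zd = (double) (small ? z : a);
  double r1 = fma(-rint(zd * y), bd, zd);
  double r2 = fma(-rint(r1 * y), bd, r1);
  double td = small ? r2 + bd : fma(zd, y, -0.5);
  uint64_t t = (uint64_t) td; // toward zero
  uint64_t s = small ? t + (a & (g-1)) : a - b*t;
  return s >= b ? s - b : s;
}
\end{lstlisting}
\end{algorithm}

\begin{theorem}\label{th:variable}
Run Algorithm~\ref{alg:mod} on $n$-bit words in precision $p$, with $32$ replaced by $h=\lceil n/2\rceil$ and $11$ replaced by $k=n-p$.
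Suppose that $|by-1|\le\eta$ and
\begin{equation}\label{eq:eps}
\varepsilon:=(1+\eta)(1+u)^2-1\le 2^{-h}/3 .
\end{equation}
Then the algorithm returns $a\bmod b$, and its outbound conversion is never out of range.

For the printed choice of $y$, the hypothesis holds whenever $p<n\le2p-8$.
For $n=64$ and $p=53$, it also holds for the reciprocal that~\cite{MP} obtains from a single-precision seed.
\end{theorem}

Two comparisons and one conversion in each direction depend on $a$.
The divisor adds one comparison and one inbound conversion.

For odd $b$, the inverse $\lambda$ of $b$ modulo $2^n$ is computed without conversions by iterating $\lambda\mapsto\lambda(2-b\lambda)$ from $\lambda=1$; each step squares $1-b\lambda$.
The quotient is then $\lambda(a-r)\bmod 2^n$.
In this case the loop can also be replaced by $z=a-b\,(\lambda a\bmod 2^k)$.

\subsection{Fixed Divisor}
With constants precomputed from $b$, the same idea applies to all widths and uses every bit of the significand.
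Let $H$ be an integer with $1\le H\le n$ and $N(b)\le2^H$, and let $k=n-H$.
The algorithm has three steps:
\begin{enumerate}
\item the integer unit forms a word $z$ divisible by $2^k$, and sends its $H$ high bits;
\item the floating-point unit computes from $z$ an integer $t\in[0,2^H)$, and sends it back;
\item the integer unit deduces the result from $t$.
\end{enumerate}
By the definition of $N(b)$, at least one of the following cases applies.

\paragraph{Short quotient: $Q\le2^H$}
Take $z=a-(a\bmod2^k)$ and $t=\lfloor z/b\rfloor$.
Put $s=a-bt$.
The pair $(q,r)$ is $(t,s)$ if $s<b$, and $(t+1,s-b)$ otherwise.

\paragraph{Short remainder: $d\le2^H$, and $b$ is odd if $q$ is wanted}
Let $\lambda$ be the inverse of $d$ modulo $2^n$.
Put $a_0=a\bmod g$, $a_1=a-a_0$ and $x=\lambda a_1\bmod2^k$. Take
\[
z=\begin{cases}a_1-dx&\text{if }dx\le a_1,\\ a_1-dx+d2^k&\text{otherwise,}\end{cases}
\qquad t=\frac{z\bmod b}{g}.
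\]
Then $r=a_0+gt$. If $b$ is odd, $q=\lambda(a-r)\bmod2^n$.

\begin{theorem}\label{th:fixed}
Let $c\ge1$. If $N(b)\le2^{cp}$, the result can be computed with one comparison and at most $c$ conversions in each direction.
The program has $O((n/p)^2)$ instructions.
Besides these and conditional moves, it uses only addition, subtraction, multiplication and masks on words, and exact addition, subtraction, multiplication and floor on floats.
\end{theorem}

We always have $\Nq(b)\le2^{n-1}$ and $\Nr(b)\le2^{\lceil n/2\rceil}$.
Thus $c$ conversions in each direction give every quotient up to $cp+1$ bits, and every remainder up to $2cp$ bits.

\section{Proof of Correctness}
\subsection{Variable Divisor}
We prove Theorem~\ref{th:variable}.
Since $\varepsilon\ge2u$, condition~\eqref{eq:eps} implies $h\le p-3$.
It is enough to show that the word $s$ is congruent to $a$ modulo $b$ and less than $2b$.

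\paragraph{Small $b$: $b<2^h$}
Here $b2^k<2^n$, so no shift loses a bit.
Before iteration $i$ of the loop, $z$ is divisible by $g2^i$.
Indeed, this holds for $i=0$.
If the bit of weight $g2^i$ is clear, iteration $i$ subtracts $0$.
If it is set, the mask consists of all the bits of weight at least $g2^i$.
The iteration then subtracts $b2^i$, an odd multiple of $g2^i$, which clears that bit.

Let $a_0=a\bmod g$.
After the loop, $z\equiv a-A\pmod{2^n}$, where $A=a_0+xb$ and $0\le x<2^k$. Hence $0\le A<b2^k<2^n$.
If $A\le a$, the word $z$ is $a-A$, and the next line leaves it unchanged.
If $A>a$, it is $a-A+2^n>a$, and the next line replaces it by $a-A+b2^k\in(0,b2^k)$.
In both cases,
\[
0\le z<2^n,\qquad 2^k\mid z,\qquad z\equiv a-a_0\pmod b .
\]
Therefore $z$ converts exactly, as does $b$.

For any float $v$, the rounded product $vy$ differs from $v/b$ by at most $\varepsilon|v|/b$.
Let $j$ be a nearest integer to this rounded product. Then
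\begin{equation}\label{eq:step}
|v-jb|\le b/2+\varepsilon|v| .
\end{equation}
For $v=z$, the right-hand side is less than $2^{h-1}+2^{2h}\varepsilon<2^h$.
The integer $z-jb$ is thus a float, and the first fma returns it exactly as $r_1$.
For $v=r_1$, the right-hand side of~\eqref{eq:step} is less than $b/2+1/3<b$.
So $r_2$ is exact too, with $|r_2|<b$ and $r_2\equiv z\pmod b$.

The sum $r_2+b\in(0,2b)$ is exact and converts exactly to $t$.
Since $t\equiv a-a_0\pmod b$, it is a multiple of $g$, whence $t\le2b-g$.
Thus $s=t+a_0$ is less than $2b$ and congruent to $a$.

\paragraph{Big $b$: $b\ge2^h$}
Let $\xi=a/b<2^h$.
The exact product of \lstinline|zd| and $y$ is $\xi(1+\delta)$, with $1+|\delta|\le(1+\eta)(1+u)$. Hence
\[
\bigl|\texttt{td}-(\xi-\tfrac12)\bigr|
\le\xi|\delta|+u\bigl(\xi(1+|\delta|)+\tfrac12\bigr)
\le\varepsilon\xi+u/2<\tfrac12 ,
\]
that is, $\xi-1<\texttt{td}<\xi$.
If $\texttt{td}<0$, then $\xi<1$ and truncation gives $t=0=q$.
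Otherwise $t=\lfloor\texttt{td}\rfloor\in\{q-1,q\}$.
In both cases $0\le a-bt\le a$, so $s=a-bt$ is computed without wrapping around, and $s<2b$.

\paragraph{The reciprocal}
For the printed $y$, we may take $1+\eta=(1+u)/(1-u)$.
Then $\varepsilon=(4u+3u^2+u^3)/(1-u)\le5u$.
If $n\le2p-8$, then $h\le p-4$ and $2^h\varepsilon\le5/16<1/3$.

Monniaux and Pain prove that their approximation of $1/b$, for 64-bit $b$, has relative error below $1049\times2^{-56}$~\cite[Section~3.1]{MP}.
This gives $\varepsilon<2^{-45}$, so~\eqref{eq:eps} holds with $h=32$. \qed

\subsection{Fixed Divisor}
We first check the two cases for an arbitrary $H$.

\paragraph{Short quotient}
From $Q\le2^H$ we get $b\ge2^k$, so $0\le a-z<b$ and $t\in\{q-1,q\}$.
Moreover $0\le t\le q<2^H$ and $0\le a-bt\le a$.
The final comparison therefore gives $q$ and $r$.

\paragraph{Short remainder}
Since $g\mid a_1$, either $x=0$, or $g<2^k$ and $g\mid x$.
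Thus $dx$ is a multiple of $b$, and so is $d2^k$ whenever it is added.
Also $dx<d2^k\le2^n$ and $dx\equiv a_1\pmod{2^k}$.
It follows that $0\le z<2^n$, $2^k\mid z$ and $z\equiv a_1\pmod b$.
In particular $g\mid z$, so $t$ is an integer with $0\le t<d\le2^H$.
Finally, $a_0+gt$ is congruent to $a$ modulo $b$ and is at most $b-1$.

\paragraph{Transfers and floating-point arithmetic}
To obtain Theorem~\ref{th:fixed}, take $H=\min(cp,n)$.
Masks cut $z$ into at most $c$ words, each supported on at most $p$ consecutive bits. These convert exactly.
The integer $t$ comes back as at most $c$ digits in radix $2^p$, which are multiplied by constants and added.

It remains to compute $t$.
With $M=\lceil2^{2n}/b\rceil$, we have $0\le zM/2^{2n}-z/b<2^{-n}<1/b$, so $\lfloor z/b\rfloor=\lfloor zM/2^{2n}\rfloor$.
Thus $t$ is obtained from $z$ by a bounded number of multiplications, subtractions and bit-field extractions on $O(n)$-bit integers.
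Store these integers as limbs of $\lfloor p/2\rfloor$ bits.
The product of two limbs plus two further limbs is less than $2^p$, hence exact.
An integer-valued float $v\ge0$ splits exactly at position $j$ into $\lfloor2^{-j}v\rfloor$ and $v-2^j\lfloor2^{-j}v\rfloor$, which provides carries and bit fields.
The schoolbook algorithms then take $O((n/p)^2)$ exact operations. \qed

\section{Lower Bounds}
\subsection{Traces}
The \emph{inbound trace} of an execution is the list of the results of its comparisons and inbound conversions.
The \emph{outbound trace} lists the results of its comparisons and outbound conversions.
We write $\nu$ for the 2-adic valuation.

\begin{lemma}\label{lem:trace}
Run a program on two dividends $a$ and $a'$, and let $m\le n$.
\begin{enumerate}
\item If the inbound traces are equal, so are the outbound traces.
\item Suppose that $a\equiv a'\pmod{2^m}$, that the comparisons agree, and that the results of the outbound conversions agree modulo $2^m$. Then all words computed in the two executions agree modulo $2^m$.
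\end{enumerate}
\end{lemma}
\begin{proof}
Both parts are inductions along the program.
In the first, all Booleans and all floats agree, and an outbound conversion is a function of a float.
In the second, conditional moves select the same operand in both executions, and right-to-left functions preserve congruence modulo $2^m$.
\end{proof}

In particular, if a program computes $f$ and
\begin{equation}\label{eq:conflict}
\nu\bigl(f(a)-f(a')\bigr)<\nu(a-a'),
\end{equation}
then $a$ and $a'$ have different outbound traces, and hence different inbound traces.

\begin{theorem}\label{th:traces}
Fix $b$. Over all programs that compute the quotient by $b$, the least number of distinct inbound traces and the least number of distinct outbound traces are both $\Nq(b)$.
For the remainder, both are $\Nr(b)$.
\end{theorem}
\begin{proof}
For the lower bound, we exhibit $N(b)$ dividends, any two of which satisfy~\eqref{eq:conflict}.

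For the quotient by an even $b$, take $a_i=ib$ with $0\le i<Q$.
The quotient of $a_i$ is $i$, and $\nu(a_i-a_j)>\nu(i-j)$ for $i\ne j$.

In the other cases, let $K=\min(d,Q)$ and take
\[
a_i=ib+(K-1-i)g,\qquad 0\le i<K .
\]
These are words, since $a_i\le(K-1)b<2^n$.
Since $(K-1)g<b$, the quotient of $a_i$ is $q_i=i$ and its remainder is $r_i=(K-1-i)g$.
For $i\ne j$ we have $a_i-a_j=(i-j)g(d-1)$, where $d-1$ is even and nonzero. Thus
\[
\nu(a_i-a_j)>\nu\bigl((i-j)g\bigr)=\nu(r_i-r_j)\ge\nu(q_i-q_j).
\]

For the upper bound, no conversion is needed.%
\footnote{Ordinary sign tests suffice, because the top bit of a right-to-left function can be any predicate of its arguments.}
One program obtains the binary digits of $q$ by comparisons, assembles them by conditional moves, and deduces $r=a-bq$. It has $Q$ traces.
Another obtains the digits of $\lfloor r/g\rfloor$, and has $d$ traces.
It deduces $r=g\lfloor r/g\rfloor+(a\bmod g)$ and, for odd $b$, $q=\lambda(a-r)\bmod2^n$.
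\end{proof}

Interleaving several divisions saves no information: a program that divides independent dividends by $b_1,\dots,b_\ell$ has at least $\prod_iN(b_i)$ traces of each kind.
To see this, take the product of the sets above.
Given two distinct tuples, choose a coordinate in which their difference has the least valuation $m$.
All inputs then agree modulo $2^m$, but the results in that coordinate do not, and the proof of Lemma~\ref{lem:trace} applies unchanged.

\subsection{Correspondence with Conversions}
For $m\ge p$, put $V(m)=(m-p+2)2^p$.
There are $2^p+(m-p)2^{p-1}=V(m)/2$ integer-valued floats in $[0,2^m)$.

\begin{corollary}\label{cor:count}
Suppose that a program computes the quotient or the remainder by $b$ with $\kappa$ comparisons, and with at most $c$ conversions in one of the two directions. Then
\begin{equation}\label{eq:general}
N(b)\le2^\kappa V(n)^c .
\end{equation}
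If $h=\lfloor n/2\rfloor\ge p$ and $b=2^h-1$, then moreover
\begin{equation}\label{eq:half}
2^h-1\le2^\kappa V(h)^c .
\end{equation}
\end{corollary}
\begin{proof}
An unsigned inbound conversion has at most $V(n)/2+1$ possible results, and a signed one has at most $V(n-1)+1$.
Reducing a nonnegative integer-valued float modulo $2^m$ only deletes bits, so it yields an integer-valued float in $[0,2^m)$.
Allowing for signs, the ordinary results of an outbound conversion thus lie in a set of at most $V(m)-1$ classes modulo $2^m$.
This set contains the exceptional results too, except possibly $2^{n-1}-1$ when $m=n$.
So every conversion has at most $V(n)$ results, and Theorem~\ref{th:traces} gives~\eqref{eq:general}.

For~\eqref{eq:half}, take the dividends $i2^{n-h}$ with $0\le i<b$. They are all divisible by $2^h$.
Their remainders are distinct, since $b$ is odd, and less than $2^h$.
Their quotients are also distinct modulo $2^h$, because $r\equiv-bq\pmod{2^h}$.
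By Lemma~\ref{lem:trace}, their outbound traces remain distinct when the converted values are reduced modulo $2^h$.
Each conversion then has at most $V(h)$ values, which proves~\eqref{eq:half} in the outbound direction.

Their inbound traces are distinct as well.
Consider an inbound conversion, and fix the part of the inbound trace that precedes it.
By Lemma~\ref{lem:trace}, applied to the preceding instructions, its argument is fixed modulo $2^{n-h}$.
It suffices to show that it has at most $V(h)$ results.
If $h=p$, there are only $2^p$ arguments.
If $h>p$, let $T=2^{n-h+p}$.
In the signed case, at most $2^{p+1}$ arguments have magnitude less than $T$.
The others round to floats of magnitude in $[T,2^{n-1}]$, of which there are $(h-p-1)2^p+2$.
In the unsigned case, the corresponding numbers are $2^p$ and $(h-p)2^{p-1}+1$.
Both sums are at most $V(h)$.
\end{proof}

\subsection{Using the Exponent Field}
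Theorem~\ref{th:fixed} transfers $p$ bits per conversion, whereas Corollary~\ref{cor:count} allows nearly $p+\log_2n$, since the exponent also varies.
The second figure turns out to be the right one.

Let $C_{\mathrm{quo}}(n,p)$ be the least $c$ such that, for every $b$, some program computes the quotient with at most one comparison and at most $c$ conversions in each direction.
Define $C_{\mathrm{rem}}(n,p)$ likewise.
No bound is placed here on the number or complexity of the free operations of Section~\ref{sec:model}.

\begin{theorem}\label{th:asymptotic}
As $n\to\infty$, uniformly for $5\le p<n$,
\begin{align*}
C_{\mathrm{quo}}(n,p)&=(1+o(1))\,\frac{n}{p+\log_2n}+O(1),\\
C_{\mathrm{rem}}(n,p)&=\bigl(\tfrac12+o(1)\bigr)\frac{n}{p+\log_2n}+O(1).
\end{align*}
\end{theorem}
\begin{proof}
Put $L=\log_2n$, so that $\log_2V(n)\le p+L$.
The lower bounds follow from~\eqref{eq:general}, with $b=2$ for the quotient and $b=2^{\lfloor n/2\rfloor}-1$ for the remainder.

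For the upper bounds, use the fixed-divisor algorithm with $H=n$ for the quotient and $H=\lceil n/2\rceil$ for the remainder.
If $p\ge L^2$, the $\lceil H/p\rceil$ conversions of Theorem~\ref{th:fixed} are within the bound.
Suppose then that $p<L^2$, and let $m=\lfloor n/L^2\rfloor$. For large $n$, we have $2p\le m\le n/2$.

There are $(m-p+1)2^{p-1}$ integers $\mu2^e$ with $2^{p-1}\le\mu<2^p$ and $0\le e\le m-p$.
All of them are floats less than $2^m$.
Use them as codes for blocks of $w$ bits, where
\[
w=\bigl\lfloor\log_2\bigl((m-p+1)2^{p-1}\bigr)\bigr\rfloor\ge p+\log_2m-3=(1-o(1))(p+L).
\]

To send $z$, first send its $m$ high bits $p$ at a time, and have them returned as the $m$ low bits of a word $\bar z$.
Then cut the $H$ high bits of $z$ into blocks of $w$ bits.
For each block, form the word $\sigma2^{n-m}$, where $\sigma$ is the code of the block.
This word depends only on $z\bmod2^{n-m}$ and $\bar z\bmod2^m$.
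Its $n-m$ low bits are zero and $m\le n-m$, so it is a right-to-left function of $z$ and $\bar z$.
It converts exactly, and the floating-point unit thereby learns $z$.

To return $t$, send its $m$ low bits $p$ at a time, and send the code of each $w$-bit block of the rest.
A code occupies positions below $m$, and its block belongs at positions $m$ and above. Decoding is therefore right-to-left.

Each direction uses at most $\lceil H/w\rceil+2\lceil m/p\rceil$ conversions, and $m/p=o(n/(p+L))$ uniformly in $p$.
\end{proof}

\section{Cost Evaluation}\label{sec:cost}
The 64-bit quotient algorithm of~\cite{MP} has two comparisons, and two conversions in each direction, that depend on $a$.
For $n=64$ and $p=53$, we have $V(n)=13\times2^{53}$.
With $b=2$ and $c=1$, inequality~\eqref{eq:general} becomes $1024\le13\times2^\kappa$, so $\kappa\ge7$.
Neither an inbound nor an outbound conversion can thus be saved without at least five more comparisons, however much free arithmetic is added.
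With two comparisons, the same inequality excludes a single conversion for every even $b\le38$.

The following table gives the least number of conversions in each direction that suffices for all divisors.
Each entry is attained with one comparison, by Theorem~\ref{th:fixed}.
None can be lowered, in either direction, with up to three comparisons.
This follows from~\eqref{eq:general} with $b=2$ for the quotient, and from~\eqref{eq:half} for the remainder; the entries equal to $1$ only require $N(b)>8$ for some $b$.

\begin{center}
\begin{tabular}{lrrr}
Format & $n$ & Quotient & Remainder, or quotient by odd $b$\\
\hline
binary32 & 32 & 2 & 1\\
binary32 & 64 & 3 & 2\\
binary64 & 64 & 2 & 1\\
binary64 & 128 & 3 & 2\\
binary64 & 256 & 5 & 3\\
\end{tabular}
\end{center}

The same results locate the limit of a single round trip to within a few bits, in every precision.
With one comparison and precomputed constants, all quotients can be computed for $n\le p+1$, but not for $n\ge p+5$.
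All remainders can be computed for $n\le2p$, but not for $n\ge2p+8$.
With two comparisons, as in Algorithm~\ref{alg:mod}, inequality~\eqref{eq:half} fails for $n\ge2p+10$.
The range $2p-8$ of Theorem~\ref{th:variable} is therefore optimal up to an additive constant.

\section{Related Work}
Division with a single round trip was studied for IA-64, whose extended format has 64-bit significands~\cite{Harrison}, and for operands that fit in the significand~\cite{Lefevre,DFS}.
Monniaux and Pain~\cite{MP} handle wider operands with a second round trip.
The big-divisor case of Algorithm~\ref{alg:mod} is the usual scheme of estimating the quotient and then adjusting it.
Reduction by a rounded quotient and an fma is likewise standard; see~\cite{BGLM} for a recent use.

Clearing low bits by multiples of the modulus is due to Montgomery~\cite{Mont}, and exact division by a modular inverse is treated in~\cite{Jebelean,GM}.
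Krandick and Jebelean~\cite{KJ} compute exact quotients from both ends.
Closest to our constructions is the long division of Mayer~\cite{Mayer}, which finds the remainder from right to left and then the quotient by exact division.
It relies on high multiplications.
Our use of the reduction is different: it makes the dividend exactly representable, so that one conversion can take their place.

Warren~\cite{Warren} showed that additions and bitwise operations compute exactly the right-to-left functions, which already rules out division with these instructions alone.
Such functions are also known as T-functions~\cite{KS}.
Theorem~\ref{th:traces} is a quantitative form of this impossibility, proved by the fooling-set method of communication complexity~\cite{KN}.
We know of no earlier lower bound on the conversions needed for division, nor of an earlier determination of the numbers $N(b)$.

\section{Conclusion and Perspectives}
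For programs whose word operations work from right to left, we have determined exactly how much information division must pass through comparisons and conversions.
For an even divisor, nothing shorter than the quotient will do, and with few comparisons the two round trips of Monniaux and Pain are necessary.
For the remainder, and for odd divisors, a floating-point format can serve operands twice as wide as its significand in one round trip.

Algorithm~\ref{alg:mod} pays for this saving with more arithmetic, so it could be faster only where transfers between the units are expensive.
It also has a number of instructions that grows with $n-p$.
We do not know whether a constant number of ordinary instructions, including those that process the divisor, can reach $2p-O(1)$ bits with the same conversions.

\end{document}
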